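# Regret Lower Bounds for Thompson Sampling in Structured Linear Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) for linear quadratic (LQ) control perturbs a least-squares estimate with Gaussian noise scaled by a factor $\beta$, and rejects samples that fall outside an admissible set. Abeille & Lazaric (2018) gave a $\widetilde O(\sqrt T)$ frequentist regret bound for scalar states and suggested over-sampling, that is, a larger $\beta$, in higher dimension. We determine how far such a guarantee can be taken when the admissible set is convex, with $p$ free parameters and $n$ states. For $n\ge2p$, $p$ above an absolute constant and $T$ above a polynomial threshold, we construct horizon-dependent classes of diagonal systems with expected regret $\Omega(\max\{\beta,\beta^{-2}\}p^{3/2}\sqrt{nT})$. No data-dependent choice of $\beta$ improves on $p^{3/2}\sqrt{nT}$. For constant $\beta$, we prove a matching upper bound, up to logarithms, on every bounded convex class whose optimal gains contract all systems in the class. Its proof does not use optimism. Finally, we show that replacing rejection by projection makes the worst-case coefficient of $\sqrt T$ at least exponential in $p$.

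## 1. Introduction

An engineer rarely faces a system about which nothing is known. Some coefficients vanish, some components are identical, and gains obey physical bounds. One attraction of Thompson sampling (TS) is that such knowledge is easy to use: one draws a plausible model, discards it if it violates the constraints, and otherwise acts as if it were true.

The frequentist theory of this procedure in LQ control has concentrated on the horizon $T$. Abeille & Lazaric (2017) obtained $\widetilde O(T^{2/3})$ regret for scalar systems. Abeille & Lazaric (2018) reached $\widetilde O(\sqrt T)$ for scalar states by resampling at every step. They conjectured the same rate in any dimension, and argued on a stack of scalar systems that over-sampling offsets the effect of the dimension. Kargin et al. (2022) obtained $\widetilde O(\sqrt T)$ in any dimension for a variant that begins by injecting noise. All three analyses require optimistic samples with constant probability. The lower bounds of Simchowitz & Foster (2020), and of Liu (2026) for affine classes, apply to every algorithm and so do not identify costs specific to TS.

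More is known in bandits, where TS can be caught by an uninformative action (Hamidi & Bayati, 2020; Zhang, 2022). In linear bandits over-sampling prevents this (Agrawal & Goyal, 2013). Optimism can also be avoided there, either for curved action sets (Abeille et al., 2025) or by modifying the sampler (Gopalan, 2027).

In this paper, we exhibit an obstruction in LQ control that over-sampling makes worse. The rejection step can press the samples against a face of the admissible set on which the controller learns nothing. On convex classes with $p$ parameters and $n\ge 2p$ states, this can cost $\Omega(p^{3/2}\sqrt{nT})$ however the sampling scale is chosen. We then show that nothing worse happens on bounded, uniformly contractive convex classes. The two bounds agree, up to logarithms, in $p$, $n$, $T$ and a constant sampling scale. To our knowledge, no lower bound specific to TS and no sharp dependence on these quantities was available in LQ control.

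## 2. Preliminaries

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|x\|_V^2=x^\mathsf{T}Vx$. Positive constants $c,C$ may change between lines. They are absolute in the lower bounds, and depend only on $(\kappa,\rho)$ of Def. 1 in the upper bound.

**The control problem.** The state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^d$ and cost $c_t$ satisfy
$$x_{t+1}=A_*x_t+B_*u_t+\epsilon_{t+1},\qquad c_t=x_t^\mathsf{T}Qx_t+u_t^\mathsf{T}Ru_t,$$
with $x_0=0$ and independent $\epsilon_t\sim\mathcal N(0,I)$. For a stabilizable $\theta^\mathsf{T}=(A,B)$, let $P(\theta)$ be the Riccati solution and $K(\theta)$ the optimal gain. Define
$$H=\begin{pmatrix}I\\K\end{pmatrix},\qquad F=\theta^\mathsf{T}H,\qquad G=PF,\qquad N=R+B^\mathsf{T}PB.$$
The Riccati equations then read
$$RK=-B^\mathsf{T}G,\qquad P=Q+A^\mathsf{T}G.\tag{1}$$
A star denotes evaluation at the true system $\theta_*$.

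**The learning problem.** The learner knows $Q$, $R$ and a compact convex class $\mathcal S\ni\theta_*$. Let $\mathcal A$ be the affine hull of $\mathcal S$, $p\ge1$ its dimension, and $\theta_0$ its point of least Frobenius norm.

**Definition 1.** *Let $\kappa\ge1$ and $0<\rho<1$. The class is $(\kappa,\rho)$-regular if $\kappa^{-1}I\preccurlyeq Q,R\preccurlyeq\kappa I$, its members are stabilizable, and for all $\theta,\theta'\in\mathcal S$,*
$$\|\theta\|_2\le\kappa,\quad\|K(\theta)\|_2\le\kappa,\quad\|\theta-\theta_0\|_F^2\le\kappa p,\quad\|\theta^\mathsf{T}H(\theta')\|_2\le\rho.$$

The last condition is of the kind used by Ouyang et al. (2017). It is stronger than that of Abeille & Lazaric (2018), who impose it only for $\theta'=\theta$. All our examples satisfy it, so instability plays no part in the lower bounds.

The regret is $R_T=\sum_{t<T}(c_t-\mathrm{Tr}P_*)$. Summing the Bellman equation gives
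$$\mathbb ER_T=\sum_{t<T}\mathbb E\|u_t-K_*x_t\|_{N_*}^2-\mathbb E\|x_T\|_{P_*}^2.\tag{2}$$
We denote by $\mathcal F_t^x$ the history up to $x_t$, and by $\mathcal F_t$ the history that also includes the sample and control at time $t$.

**Proposition 1 (log-concave distributions).**

1. *(Fradelizi, 1997) A log-concave density $\pi$ on $\mathbb R^p$ with mean $\mu$ satisfies $\pi(\mu)\ge e^{-p}\max\pi$.*
2. *(Borell, 1974) A log-concave vector $X$ satisfies $\mathbb E\|X\|^4\le C(\mathbb E\|X\|^2)^2$. Hence, by Paley–Zygmund, $\min\{\alpha,\mathbb E\|X\|^2\}\le C\,\mathbb E\min\{\alpha,\|X\|^2\}$ for all $\alpha>0$.*
3. *(Brascamp & Lieb, 1976) If $X$ is a Gaussian of covariance $\Sigma$ conditioned on a convex body, then $\mathrm{Cov}X\preccurlyeq\Sigma$. Applied to all exponential tilts, this gives $\mathbb Ee^{\langle\xi,X-\mathbb EX\rangle}\le e^{\|\xi\|_\Sigma^2/2}$.*

We also use two elementary facts. First, suppose the density of $v\in[0,1)$ has logarithmic derivative at most $-\nu<0$. By monotonicity of the likelihood ratio, $v$ is stochastically smaller than an exponential variable of rate $\nu$, so
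$$\mathbb Ev^k\le k!/\nu^k.\tag{3}$$
Second, the squared Hellinger distance $\chi(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2$ is at most $\min\{2,\mathrm{KL}(\pi\|\pi')\}$ and is subadditive over products. Since $\pi\le2\pi'+2(\sqrt\pi-\sqrt{\pi'})^2$, every bounded $f\ge0$ satisfies
$$\mathbb E_\pi f\le2\,\mathbb E_{\pi'}f+2\chi(\pi,\pi')\sup f.\tag{4}$$

## 3. Thompson Sampling for Structured LQR

Let $z_t=(x_t,u_t)$, and let $Z_t$ be the linear map $\Delta\mapsto\Delta^\mathsf{T}z_t$ on the Euclidean space $\mathcal A-\theta_0$. The least-squares loss on $\mathcal A$ and its Hessian are
$$\mathcal L_t(\theta)=\frac\lambda2\|\theta\|_F^2+\frac12\sum_{s<t}\|x_{s+1}-\theta^\mathsf{T}z_s\|^2,\qquad V_t=\lambda I+\sum_{s<t}Z_s^\mathsf{T}Z_s.$$
On $\mathcal A$, the penalty equals $\frac\lambda2\|\theta-\theta_0\|_F^2$ up to a constant. We take $\lambda=1$ unless stated otherwise.

> For $t=0,1,\dots$
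> 1. Compute $\widehat\theta_t=\arg\min_{\mathcal A}\mathcal L_t$ and choose an $\mathcal F_t^x$-measurable scale $\beta_t>0$.
> 2. Draw $\bar\theta_t=\widehat\theta_t+\beta_tV_t^{-1/2}\eta$, with $\eta$ standard Gaussian, until $\bar\theta_t\in\mathcal S$. Call the result $\widetilde\theta_t$.
> 3. Apply $u_t=K(\widetilde\theta_t)x_t$.

*Figure 1: TS with rejection on the class $\mathcal S$.*

When $\mathcal A$ is the whole space, this is the scheme of Abeille & Lazaric (2018), who set $\beta_t$ to a confidence radius. The sample has density $\pi_t\propto e^{-\mathcal L_t/\beta_t^2}$ on $\mathcal S$, so $\beta_t=1$ is exact posterior sampling.

A natural shortcut draws $\bar\theta_t$ once and takes $\widetilde\theta_t=\arg\min_{\theta\in\mathcal S}\|\theta-\bar\theta_t\|_{V_t}$. We call this *projected TS*.

## 4. Theoretical analysis

Throughout, $T\ge4$ and $p_0$ is a sufficiently large absolute constant. Our main result covers every rule for choosing the scale.

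**Theorem 1.** *Let $n\ge p\ge p_0$, $m=n-p+1$ and $0\le\beta_-\le\beta_+\le\infty$, with $\beta_-<\infty$ and $\beta_+>0$. Set $\Gamma=\max\{1,\beta_-,\beta_+^{-2}\}$.*

*(a) There are a $(1,2/3)$-regular convex class of diagonal systems, with $n$ states and $p$ parameters, and a system $\theta_*$ in it, on which TS with $\lambda\ge1$ and any scales $\beta_t\in[\beta_-,\beta_+]$ satisfies*
$$\mathbb ER_T\ge c\min\{T,\ \Gamma p^{3/2}\sqrt{mT}\}-3n.$$
*The instance depends only on $n,p,T,\beta_-,\beta_+$.*

*(b) If $p\ge C\log^2T$, the same holds for all $0<\lambda\le1$, with $p/\log T$ in place of $p$ in the bound.*

With $\beta_-=0$ and $\beta_+=\infty$, a single instance defeats all schedules. Part (b) shows that weakening the regularization does not remove the obstruction.

The same phenomenon occurs with a scalar state and a symmetric constraint.

**Theorem 2.** *Let $n=1$, $d\ge p_0$, $Q=1$, $R=I$ and $\beta_-\ge1$. For some $h\le1/2$ depending on $d,T,\beta_-$, consider the class $\{A=1/2,\ \|B\|_1\le h\}$, which has $p=d$, and the system $B_*=(h,0,\dots,0)$. Then TS with $0<\lambda\le1$ and any scales $\beta_t\ge\beta_-$ satisfies*
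$$\mathbb ER_T\ge c\min\{T,\ \beta_-d^{3/2}\sqrt T\}-3.$$

Projection behaves much worse than rejection.

**Theorem 3.** *For $n,p,m$ as in Thm. 1, there is an instance of the same kind, depending only on $n,p,T$, on which projected TS with any scales $\beta_t\ge0$ satisfies*
$$\mathbb ER_T\ge c\min\{T,\ e^{cp}\sqrt{mT}\}-3n.$$

The next result shows that the bounds for rejection are tight.

**Theorem 4.** *Let $\mathcal S$ be a $(\kappa,\rho)$-regular convex class, $0<\lambda\le1$ and $L=\log(enT/\lambda)$. For every $\theta_*\in\mathcal S$, TS with constant scale $\beta>0$ satisfies*
$$\mathbb ER_T\le C(\beta+\beta^{-2})(pL)^{3/2}\sqrt{nT}+C(\beta^2+\beta^{-2})npL^2.$$

Thms. 1(a) and 4 immediately give the worst-case regret.

**Corollary 1.** *Let $\beta$ be constant, $\Gamma=\max\{\beta,\beta^{-2}\}$, $n\ge2p\ge2p_0$ and $T\ge\Gamma^2p^3n$. Over $(1,2/3)$-regular convex classes with $n$ states and $p$ parameters,*
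$$c\,\Gamma p^{3/2}\sqrt{nT}\ \le\ \sup_{\mathcal S,\ \theta_*\in\mathcal S}\mathbb ER_T\ \le\ C\,\Gamma p^{3/2}\sqrt{nT}\log^2T.$$

In this regime exact posterior sampling is, up to logarithms, the best of all schedules in the worst case. Over-sampling by any factor multiplies the worst-case regret by that factor.

### 4.1. Challenges and Main Tools

**The trap.** Take $Q=R=I$. A scalar state with $A=1/2$ and $\|B\|_2\le1/2$ has $1\le P\le4/3$, as the zero control shows. Its optimal gain is therefore
$$K=-\gamma B^\mathsf{T},\qquad\gamma=\frac{P}{2(1+\|B\|_2^2P)}\in\Big[\frac25,\frac23\Big].\tag{5}$$

Our stack has $m$ *working* coordinates. Their state, input and noise $y_t,u_t^y,\epsilon_t^y\in\mathbb R^m$ satisfy
$$y_{t+1}=\tfrac12y_t+hv\,u_t^y+\epsilon_{t+1}^y.$$
The parameter $v\in[0,1]$ is unknown and its true value is $1$. The other $q=p-1$ coordinates are *idle*. Each has one unknown coefficient $w_j\in[-1/2,1/2]$, which is either its pole or its input gain, and its other coefficient is zero. Its optimal input is then zero whatever $w_j$ is. By (5), every convex class of this form with $mh^2\le1/4$ is $(1,2/3)$-regular.

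With
$$U_t=h^2\sum_{s<t}\|u_s^y\|^2,\qquad M_t=h\sum_{s<t}\langle u_s^y,\epsilon_{s+1}^y\rangle,$$
the loss separates, up to a constant, as
$$\mathcal L_t=\tfrac12(U_t+\lambda mh^2)v^2-(U_t+M_t)v+\sum_{j\le q}\mathcal L_t^j(w_j).\tag{6}$$
Let $v_t$ be the sampled value of $v$. Small samples produce small inputs, and hence little evidence $U_t+M_t$ against them.

**Lemma 1.** *Let $D\ge1$, $0<\sigma\le1/4$ and $mh^2=\frac14\min\{1,\sqrt{mD/T}/\sigma\}$. Suppose that on an event $\mathcal E$ of probability at least $1/2$, determined by the noise of the idle coordinates,*
$$U_t+|M_t|\le D\ \Longrightarrow\ \mathbb E[v_t^2\mid\mathcal F_t^x]\le\sigma^2\qquad(2\le t<T).$$
*Then $\mathbb ER_T\ge c\min\{T,\sqrt{DmT}/\sigma\}-3n$.*

We take $\mathcal S$ to be a pyramid with apex $\theta_*$ and base $\{v=0\}$. Most of its volume lies within $O(1/p)$ of the base, and evidence of order $p$ is needed to overcome this. Thus $D\asymp p$ and $\sigma\asymp1/p$, which explains the exponent $3/2$.

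**Exploration without optimism.** For the upper bound, we first relate differences between gains to differences that are visible in closed loop. The next lemma is a finite-difference form of the derivative computation along invisible directions in Simchowitz & Foster (2020); see also Liu (2026).

**Lemma 2.** *For $\theta,\theta'$ in a regular class, let primes denote evaluation at $\theta'$, and set*
$$E=(\theta-\theta')^\mathsf{T}H,\qquad E'=(\theta-\theta')^\mathsf{T}H',\qquad Y=(B-B')^\mathsf{T}G'.$$
*Then*
$$\|K-K'\|_F\le C(\|Y\|_F+\|E'\|_F),\tag{7}$$
$$\|G-G'\|_F^2+\|Y\|_F^2\le C\sqrt n\,(\|E\|_F+\|E'\|_F).\tag{8}$$

Let $\alpha=\min\{1,\beta^2\}$. For a density $\pi$ on $\mathcal S$ and independent $\theta,\theta'\sim\pi$, define
$$\mathcal K(\pi)=\mathbb E\|K(\theta)-K_*\|_F^2,\qquad\mathcal I(\pi)=\mathbb E\min\{\alpha,\|(\theta-\theta_*)^\mathsf{T}H(\theta')\|_F^2\},$$
and $\ell(\pi)=\log(\max\pi/\pi(\theta_*))$. Here $\mathcal K$ measures the cost of one sample and $\mathcal I$ the information it yields.

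**Lemma 3.** *On a regular convex class, every positive continuous log-concave density satisfies*
$$\mathcal K(\pi)\le C\big(p+\ell(\pi)\big)\sqrt{n\mathcal I(\pi)}+Cn\mathcal I(\pi)/\alpha.$$

This is a frequentist counterpart of the information ratio bounds of Russo & Van Roy (2016), and it replaces the probability of optimism. To sum it over time, we borrow from Abeille & Lazaric (2018) the idea of controlling the KL divergence between consecutive sampling distributions.

**Lemma 4.** *In the setting of Thm. 4, let $\chi_t=\chi(\pi_t,\pi_{t+1})$. Then*
$$\max_{t<T}\mathbb E\,\ell(\pi_t)^2\le C(pL/\beta^2)^2,\qquad\sum_{t<T}\mathbb E[\mathcal I(\pi_t)+\alpha\chi_t]\le C(1+\beta^2)pL.$$

## 5. Proof

### 5.1. Bounding the escape time

*Proof of Lem. 1.* Condition on a realization of the idle noise in $\mathcal E$. Let $\tau$ be the first time at which $U_t$ or $|M_t|$ exceeds $D/2$. We have $y_0=0$ and $\mathbb E\|y_t\|^2\le4m/3$. Using (5), the bound $v_1\le1$, and the hypothesis for $t\ge2$,
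$$\mathbb EM_{\tau\wedge T}^2=\mathbb EU_{\tau\wedge T}\le\tfrac{16}{27}mh^4(1+\sigma^2T)\le\tfrac2{27}D.$$
Markov's inequality gives $\mathbb P(\tau\le T)\le\frac{2D}{27}\big(\frac2D+\frac4{D^2}\big)<\frac12$.

For $2\le t<\tau$, the conditional mean squared error of the scalar gain is at least $h^2(\frac25-\frac23\sigma)^2\ge h^2/20$. Each coordinate of $y_t$ has density at most $(2\pi)^{-1/2}$, so it lies in $[-\frac14,\frac14]$ with probability at most $1/5$. Hence $\mathbb E[\|y_t\|^2\mathbb 1\{t<\tau\}]\ge m/64$.

Remove the conditioning and apply (2), with $N_*\succcurlyeq I$ and $\mathbb E\|x_T\|_{P_*}^2\le3n$. This gives $\mathbb ER_T\ge c\,mh^2T-3n$, which is the claim. ∎

*Proof of Thm. 1.* In both parts, the class restricts each $w_j$ to an interval that depends on $v$. Let $\phi_j(v)$ be the integral of $e^{-\mathcal L_t^j/\beta_t^2}$ over that interval. We will show that, on a suitable event $\mathcal E$ and for some $g\ge12$,
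$$-\sum_j\frac{\phi_j'(v)}{\phi_j(v)}\ge g\max\{1,\beta_t^{-2}\}\qquad(0\le v<1,\ 2\le t<T).\tag{9}$$

Assume (9), and set $D=\frac g2\max\{1,\beta_-^2\}$ and $\nu=\frac g2\max\{1,\beta_+^{-2}\}$. If $U_t+|M_t|\le D$, then by (6) the marginal density of $v_t$ has logarithmic derivative at most
$$D\beta_t^{-2}-g\max\{1,\beta_t^{-2}\}\le-\nu.$$
By (3), Lem. 1 applies with $\sigma=\sqrt2/\nu\le1/4$, and $\sqrt D/\sigma=\Gamma g^{3/2}/4$. It remains to prove (9) with $g\ge cp$ in (a) and $g\ge cp/\log T$ in (b).

**(a)** Let the idle coordinates have pole $0$ and input gain $w_j$, and take
$$\mathcal S=\{0\le v\le1,\ (1+v)/4\le w_j\le1/2\ \text{ for all }j\},\tag{10}$$
with $\theta_*$ at the apex $v=1$. Idle inputs are never used, so $\mathcal L_t^j(w)=\lambda w^2/2$. Let $f$ be the value of the integrand at $w=(1+v)/4$. Then $-\phi_j'=f/4$. The interval has length at most $1/4$, and $\mathcal L_t^j$ has slope at least $1/4$ on it, so $\phi_j\le f\min\{1/4,4\beta_t^2\}$. Thus (9) always holds with $g=q/16$.

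**(b)** We now let overfitting play the part of the regularizer. The idle coordinates have input gain $0$ and pole $w_j$, with true value $0$, and
$$\mathcal S=\{0\le v\le1,\ |w_j|\le r_j(1-v)\ \text{ for all }j\}.$$
Then $\mathcal L_t^j(w)=\frac12V_t^jw^2-S_t^jw$, where
$$V_t^j=\lambda+\sum_{s=1}^{t-1}(\epsilon_s^j)^2,\qquad S_t^j=\sum_{s=1}^{t-1}\epsilon_s^j\epsilon_{s+1}^j.$$
For $t\ge2$ we have $\mathbb EV_t^j\le t$ and $\mathbb E(S_t^j)^2=t-1$. Splitting $S_t^j$ into even and odd terms gives $\mathbb E(S_t^j)^4\le Ct^2$. By the Paley–Zygmund and Markov inequalities, there is an absolute $c_1\in(0,1)$ such that
$$|S_t^j|\ge\sqrt t/2\quad\text{and}\quad V_t^j\le t/c_1$$
hold together with probability at least $c_1$, independently over $j$. In that case call $j$ *active* at time $t$.

Divide the indices into $\lceil\log_2T\rceil$ groups, each of size at least $q'=\lfloor q/\lceil\log_2T\rceil\rfloor$. In group $k$, set $r_j=c_12^{-k/2}/4$. Let $\mathcal E$ be the event that, for every $2\le t<T$, group $\lceil\log_2t\rceil$ contains at least $c_1q'/2$ active indices. Chernoff's bound gives $\mathbb P(\mathcal E)\ge1-Te^{-c_1q'/8}\ge1/2$ when $p\ge C\log^2T$.

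An active index of that group satisfies $V_t^jr_j\le|S_t^j|/2$ and $r_j|S_t^j|\ge c_1/12$. So $\mathcal L_t^j$ is monotone on $[-r_j,r_j]$, with slope at least $|S_t^j|/2$ in absolute value. If $f$ is the larger endpoint value of the integrand, then
$$-\phi_j'\ge r_jf,\qquad\phi_j\le f\min\{2r_j,\ 2\beta_t^2/|S_t^j|\}.$$
Therefore $-\phi_j'/\phi_j\ge\frac{c_1}{24}\max\{1,\beta_t^{-2}\}$. Every other $\phi_j$ is nonincreasing, because its interval shrinks as $v$ grows. Thus (9) holds on $\mathcal E$ with $g=c_1^2q'/48$. ∎

*Proof of Thm. 2.* Write $B=hv^\mathsf{T}$ with $\|v\|_1\le1$. By (5), every closed loop has modulus at most $2/3$, so $\mathbb Ex_t^4\le C$ and $\mathbb EP_*x_T^2\le3$. For a small absolute constant $c_2$, set
$$D=\beta_-^2d/32,\qquad h^4=\min\{1/16,\ c_2Dd^2/T\}.$$
Define $U_t^j=h^2\sum_{s<t}u_{s,j}^2$ and $M_t^j=h\sum_{s<t}u_{s,j}\epsilon_{s+1}$. Let $\tau$ be the first time at which some $U_t^j$ or $|M_t^j|$ exceeds $D$. For $t<\tau$, Cauchy–Schwarz gives
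$$|\partial\mathcal L_t/\partial v_j|\le|M_t^j|+2\max_iU_t^i+\lambda h^2\le4D.$$
So $\mathcal L_t/\beta_t^2$ is $d/8$-Lipschitz in $\|\cdot\|_1$.

Fix $j$, write $v_j=\pm r$, and write the other coordinates as $(1-r)w$ with $\|w\|_1\le1$. Given $w$ and the sign, the density of $r$ under $\pi_t$ is proportional to $(1-r)^{d-1}e^{-\mathcal L_t/\beta_t^2}$. Its logarithmic derivative is at most $-(d-1)+d/4\le-d/2$. By (3),
$$\mathbb E_{\pi_t}v_j^2\le8/d^2,\qquad\mathbb E_{\pi_t}v_j^4\le384/d^4\qquad(t<\tau).$$

Decompose $U_{\tau\wedge T}^j$ into its compensator with respect to $(\mathcal F_t^x)$ and a martingale. All $d$ compensators are bounded by the single variable $Ch^4d^{-2}\sum_{t<T}x_t^2$, whose mean is at most $Cc_2D$. Each martingale has variance at most $Ch^8T/d^4\le Cc_2D$. Also $\mathbb E(M_{\tau\wedge T}^j)^2=\mathbb EU_{\tau\wedge T}^j\le Cc_2D$. The Markov and Chebyshev inequalities and a union bound give
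$$\mathbb P(\tau\le T)\le Cc_2(1+d/D)\le1/2.$$
Before $\tau$, the first entry of the gain has conditional mean squared error at least $h^2/20$. As in Lem. 1, we conclude that $\mathbb ER_T\ge ch^2T-3$. ∎

*Proof of Thm. 3.* Use the class (10). By (6), the unprojected sample satisfies $\bar w_j=\beta_t\eta_j$ and
$$(U_t+mh^2)\bar v=U_t+M_t+\beta_t\sqrt{U_t+mh^2}\,\eta_0,$$
where $\eta_0,\dots,\eta_q$ are independent standard Gaussians. Minimizing $\frac12\|\theta-\bar\theta_t\|_{V_t}^2$ over $w$ leaves a convex function of $v$, whose derivative at $0$ is
$$\frac14\sum_{j=1}^q\Big(\frac14-\beta_t\eta_j\Big)_+-(U_t+mh^2)\bar v.$$
Since $\mathbb P(\eta_j\le-1)>1/8$, with probability at least $1-2e^{-cq}$ there are at least $q/8$ indices with $\eta_j\le-1$, and $\eta_0\le q/64$. If also $U_t+|M_t|\le1$, the derivative is at least
$$\frac q{128}+\frac{\beta_tq}{32}-1-\frac{\beta_tq}{32}>0,$$
and so $v_t=0$. Apply Lem. 1 with $D=1$ and $\sigma^2=2e^{-cq}$. ∎

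### 5.2. Bounding the cost of one sample

On a regular class, $P=Q+K^\mathsf{T}RK+F^\mathsf{T}PF$ implies $\|P\|_2\le C$. The matrices in Lem. 2 therefore have bounded operator norm and $n$ columns, so their Frobenius norms are at most $C\sqrt n$.

*Proof of Lem. 2.* By (1), every gain $\widetilde K$ satisfies $P=Q+\widetilde K^\mathsf{T}RK+(A+B\widetilde K)^\mathsf{T}G$. Apply the transpose of this identity at $\theta$ with $\widetilde K=K'$, and the identity itself at $\theta'$ with $\widetilde K=K$:
$$P=Q+K^\mathsf{T}RK'+G^\mathsf{T}(F'+E'),\qquad P'=Q+K^\mathsf{T}RK'+(F-E)^\mathsf{T}G'.$$
Subtracting,
$$P-P'=F^\mathsf{T}(P-P')F'+G^\mathsf{T}E'+E^\mathsf{T}G'.$$
Since $E-E'=(B-B')(K-K')$, we also have $E^\mathsf{T}G'=E'^\mathsf{T}G'+(K-K')^\mathsf{T}Y$. As $\|F\|_2,\|F'\|_2\le\rho$, it follows that
$$\|P-P'\|_F\le C\big(\|E'\|_F+\min\{\|E\|_F,\|Y\|_F\}\big).\tag{11}$$
Next, $NK=-B^\mathsf{T}PA$ and $RK'=-B'^\mathsf{T}G'$ give
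$$N(K'-K)=Y+B^\mathsf{T}(P-P')F'+B^\mathsf{T}PE'.\tag{12}$$
Together with (11) and $N\succcurlyeq\kappa^{-1}I$, this proves (7).

Let $\zeta=\|E\|_F+\|E'\|_F\le C\sqrt n$. Take the inner product of (12) with $K'-K$. Since $\langle K'-K,Y\rangle=\langle E'-E,G'\rangle$, we obtain $\|K-K'\|_F^2\le C\sqrt n\,\zeta$. Finally, (11), (12) and $F-F'=B(K-K')+E'$ bound both $\|Y\|_F$ and $\|G-G'\|_F$ by $C(\|K-K'\|_F+\zeta)$. This proves (8). ∎

*Proof of Lem. 3.* We compare two slightly contracted copies of $\pi$, which differ by a deterministic translation along the bias. Contractions of this type appear in the convex bandit kernel of Bubeck et al. (2017). The decoupling in Step 3 follows Russo & Van Roy (2016) and Zhang (2022).

**Step 1: four points.** Let $\mu$ be the mean of $\pi$, let $s=1/(2p+\ell(\pi))$, and draw $\theta,\theta'\sim\pi$ independently. Set
$$\theta_1=(1-s)\theta+s\mu,\qquad\theta_2=(1-s)\theta+s\theta_*.$$
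For $\vartheta\in\{\mu,\theta_*\}$, Prop. 1.1 and the definition of $\ell$ give $\pi(\vartheta)\ge e^{-1/s}\max\pi$. By log-concavity, $\pi((1-s)\theta+s\vartheta)\ge\pi(\theta)/e$. Since $(1-s)^{-p}\le2$, both $\theta_1$ and $\theta_2$ have density at most $6\pi$.

For fixed $\vartheta$, let $\iota(\vartheta)=\mathbb E\|(\theta-\theta_*)^\mathsf{T}H(\vartheta)\|_F^2$. By Prop. 1.2, $\min\{\alpha,\iota\}$ has mean at most $C\mathcal I$ at each of the four points. Let $\mathcal G$ be the event that $\iota\le\alpha$ at all four. Then
$$\mathbb P(\mathcal G^c)\le C\mathcal I/\alpha,\qquad\mathbb E[\iota(\vartheta)\mathbb 1_{\mathcal G}]\le C\mathcal I\quad\text{for }\vartheta\in\{\theta,\theta',\theta_1,\theta_2\}.\tag{13}$$

**Step 2: fluctuation and bias.** Apply (7) to the pair $(\theta_*,\theta)$, and write
$$(B-B_*)^\mathsf{T}G=(B-B_\mu)^\mathsf{T}G+(B_\mu-B_*)^\mathsf{T}(G-G(\theta_1))+(B_\mu-B_*)^\mathsf{T}G(\theta_1).$$
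Jensen's inequality lets us replace $B_\mu$ by $B'$ in the first term. Thus $\mathcal K\le C\,\mathbb E[X_1+X_2]$, where
$$X_1=\|(\theta-\theta_*)^\mathsf{T}H\|_F^2+\|(B-B')^\mathsf{T}G\|_F^2+\|G-G(\theta_1)\|_F^2,$$
$$X_2=\|(B_\mu-B_*)^\mathsf{T}G(\theta_1)\|_F^2.$$
Both are at most $Cn$, so $\mathcal G^c$ contributes at most $Cn\mathcal I/\alpha$.

**Step 3: the fluctuation.** By (8) and the triangle inequality,
$$X_1\le C\sqrt n\sum_{\vartheta,\vartheta'\in\{\theta,\theta',\theta_1\}}\|(\vartheta-\theta_*)^\mathsf{T}H(\vartheta')\|_F.$$
Let $\Sigma$ be the second-moment operator of $\theta-\theta_*$ on $\mathcal A-\theta_0$. The map $\Delta\mapsto(\Sigma^{1/2}\Delta)^\mathsf{T}H(\vartheta')$ has Hilbert–Schmidt norm $\iota(\vartheta')^{1/2}$. Each summand is therefore at most $\|\vartheta-\theta_*\|_{\Sigma^{-1}}\iota(\vartheta')^{1/2}$. Since $\mathbb E\|\vartheta-\theta_*\|_{\Sigma^{-1}}^2\le6p$, Cauchy–Schwarz and (13) give $\mathbb E[X_1\mathbb 1_{\mathcal G}]\le C\sqrt{np\mathcal I}$.

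**Step 4: the bias.** We have $\theta_1-\theta_2=s(\mu-\theta_*)$. Jensen's inequality gives $\|(\mu-\theta_*)^\mathsf{T}H(\vartheta)\|_F^2\le\iota(\vartheta)$ for every $\vartheta$. Applying (8) to the pair $(\theta_2,\theta_1)$,
$$s^2X_2\le Cs\sqrt n\,\big(\iota(\theta_1)^{1/2}+\iota(\theta_2)^{1/2}\big).$$
By (13), $\mathbb E[X_2\mathbb 1_{\mathcal G}]\le Cs^{-1}\sqrt{n\mathcal I}$. Adding the three contributions proves the lemma. ∎

### 5.3. Bounding the cumulative information

*Proof of Lem. 4.* Run the algorithm through time $T$. Contractivity gives $\mathbb E\|z_t\|^2\le Cn$. Let $W_t=Z_tV_t^{-1}Z_t^\mathsf{T}$ and $\omega_t=\log\det(I+W_t)$. Then
$$\sum_{t\le T}\omega_t=\log\det(V_{T+1}/\lambda)\le p\log\Big(1+\lambda^{-1}\sum_{t\le T}\|z_t\|^2\Big).$$
By concavity of $x\mapsto\log^2(e+x)$, this sum has second moment at most $C(pL)^2$.

**Step 1: the density at $\theta_*$.** With $S_t=\sum_{s<t}Z_s^\mathsf{T}\epsilon_{s+1}$,
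$$\beta^2\ell(\pi_t)\le\tfrac12\|\nabla\mathcal L_t(\theta_*)\|_{V_t^{-1}}^2\le\|S_t\|_{V_t^{-1}}^2+\kappa p.$$
Apply Thm. 1 of Abbasi-Yadkori et al. (2011) to the $nt$ scalar observations. For every $\delta\in(0,1)$, it gives $\|S_t\|_{V_t^{-1}}^2\le\log\det(V_t/\lambda)+2\log(1/\delta)$ with probability at least $1-\delta$. Integrating this tail proves the first claim.

**Step 2: prediction errors.** We use the potential familiar from the analysis of exponential weights,
$$\Phi_t=-\beta^2\log\frac1{\mathrm{vol}\,\mathcal S}\int_{\mathcal S}e^{-(\mathcal L_t(\theta)-\mathcal L_t(\theta_*))/\beta^2}d\theta.$$
It satisfies $\Phi_0\ge-\kappa p/2$. Consider the copy of $\mathcal S$ contracted towards $\theta_*$ by the factor $1/(nT)$. On this copy, $\mathbb E[\mathcal L_{T+1}(\theta)-\mathcal L_{T+1}(\theta_*)]\le Cp$. Restricting the integral to it and applying Jensen's inequality gives $\mathbb E\Phi_{T+1}\le\beta^2p\log(nT)+Cp$.

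Let $\mu_t$ be the mean of $\pi_t$, let $a_t=Z_t(\mu_t-\theta_*)$, and write $\epsilon=\epsilon_{t+1}$. For any $\xi$, the inequality $\frac12\|y\|^2\ge\langle\xi,y\rangle-\frac12\|\xi\|^2$ and Prop. 1.3 yield
$$\begin{aligned}\Phi_{t+1}-\Phi_t+\tfrac12\|\epsilon\|^2&=-\beta^2\log\mathbb E_{\pi_t}e^{-\|\epsilon-Z_t(\theta-\theta_*)\|^2/(2\beta^2)}\\&\ge\langle\xi,\epsilon-a_t\rangle-\tfrac12\|\xi\|_{I+W_t}^2.\end{aligned}$$
The best $\xi$ gives $\frac12\|\epsilon-a_t\|_{(I+W_t)^{-1}}^2$. Since $I+W_t\preccurlyeq e^{\omega_t}I$ and $\mathrm{Tr}\,W_t(I+W_t)^{-1}\le\omega_t$,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\ge\tfrac12e^{-\omega_t}\|a_t\|^2-\tfrac12\omega_t.\tag{14}$$

Set $\psi_t=\mathbb E_{\pi_t}\|Z_t(\theta-\theta_*)\|^2$ and $\bar\psi_t=\min\{1,\psi_t\}$. By Prop. 1.3, $\psi_t\le\|a_t\|^2+\beta^2\mathrm{Tr}W_t$, and $\mathrm{Tr}W_t\le e^{\omega_t}-1$. Treating $\omega_t\le1$ and $\omega_t>1$ separately,
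$$\bar\psi_t\le C\big(e^{-\omega_t}\|a_t\|^2+(1+\beta^2)\omega_t\big).$$
Summing (14) now gives
$$\sum_{t\le T}\mathbb E\bar\psi_t\le C(1+\beta^2)pL.\tag{15}$$

**Step 3: consecutive distributions.** The update from $\pi_t$ to $\pi_{t+1}$ gives
$$\beta^2\mathrm{KL}(\pi_t\|\pi_{t+1})=\tfrac12\psi_t-\langle\epsilon,a_t\rangle-(\Phi_{t+1}-\Phi_t).$$
By (14), its conditional mean is at most $(\psi_t+\omega_t)/2$. Since $\alpha\chi_t\le\min\{2,\beta^2\mathrm{KL}(\pi_t\|\pi_{t+1})\}$,
$$\mathbb E[\alpha\chi_t\mid\mathcal F_t]\le2\bar\psi_t+\omega_t.\tag{16}$$

**Step 4: information.** Let $f(\theta,\theta')=\min\{\alpha,\|(\theta-\theta_*)^\mathsf{T}H(\theta')x_{t+1}\|^2\}$. Given $\mathcal F_t$, the state $x_{t+1}$ is Gaussian with identity covariance. Prop. 1.2 therefore gives $\mathcal I(\pi_t)\le C\,\mathbb E[\mathbb E_{\pi_t\otimes\pi_t}f\mid\mathcal F_t]$. By (4), and then by Jensen's inequality with $z_{t+1}=H(\widetilde\theta_{t+1})x_{t+1}$,
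$$\mathbb E_{\pi_t\otimes\pi_t}f\le2\,\mathbb E_{\pi_{t+1}\otimes\pi_{t+1}}f+4\alpha\chi_t\le2\,\mathbb E[\bar\psi_{t+1}\mid\mathcal F_{t+1}^x]+4\alpha\chi_t.$$
Summing and using (15) and (16) proves the second claim. ∎

### 5.4. Bounding the regret

*Proof of Thm. 4.* Let $\Xi_t=K(\widetilde\theta_t)-K_*$, and let $x_t^*=\sum_{k<t}F_*^k\epsilon_{t-k}$ be the optimally controlled trajectory. Then
$$x_{t+1}-x_{t+1}^*=\theta_*^\mathsf{T}H(\widetilde\theta_t)(x_t-x_t^*)+B_*\Xi_tx_t^*.$$
Contractivity gives $\sum_{t<T}\|x_t-x_t^*\|^2\le C\sum_{t<T}\|\Xi_tx_t^*\|^2$. By (2) and Cauchy–Schwarz,
$$\mathbb ER_T\le C\sum_{t<T}\mathbb E\|\Xi_tx_t^*\|^2\le C\sum_{t<T}\sum_{k<t}\rho^{-k}\,\mathbb E\|\Xi_tF_*^k\epsilon_{t-k}\|^2.$$

Use (4) to replace $\pi_t$ by $\pi_{t-k-1}$, which is independent of $\epsilon_{t-k}$:
$$\mathbb E\|\Xi_tF_*^k\epsilon_{t-k}\|^2\le C\rho^{2k}\,\mathbb E\big[\mathcal K(\pi_{t-k-1})+\|\epsilon_{t-k}\|^2\chi(\pi_t,\pi_{t-k-1})\big].$$
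Since $\sqrt\chi$ is a metric, $\chi(\pi_t,\pi_{t-k-1})\le\min\{2,(k+1)\sum_{i=t-k-1}^{t-1}\chi_i\}$. Gaussian tails give $\mathbb E(\|\epsilon_t\|^2-CnL)_+\le1/T$. Summing the series in $k$,
$$\mathbb ER_T\le C\sum_{t<T}\mathbb E\mathcal K(\pi_t)+CnL\sum_{t<T}\mathbb E\chi_t+C.$$
Lem. 3, Cauchy–Schwarz and Lem. 4 bound the right-hand side by
$$Cp\Big(1+\frac L{\beta^2}\Big)\sqrt{nT(1+\beta^2)pL}+C\,\frac{1+\beta^2}\alpha\,npL^2,$$
which implies the theorem. ∎

## 6. Discussion

**Stacked systems.** Correct side information can hurt TS. Take $\beta=1$ and enlarge the pyramid (10) to the box $[0,1]\times[1/4,1/2]^q$, keeping the same true system. By (6), the working block now runs TS on a one-parameter class, and the idle block is controlled optimally. Thm. 4 with $p=1$ bounds the expected regret by $\widetilde O(\sqrt{mT}+m)$. For $n\ge2p$ and $T\ge p^3n$, revealing the smaller set therefore multiplies this guarantee by at least $p^{3/2}$, up to logarithms. The loss comes from the sampler and not from the statistical difficulty of the problem.

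**Optimism.** Let $Q=R=I$. With Frobenius radius at most $1/2$ and $\rho\ge2/3$, the admissible set of Abeille & Lazaric (2018) is the whole Frobenius ball. Indeed, on that ball $P\preccurlyeq\frac43I$ and $\|K\|_2\le1/3$, so it is $(1,2/3)$-regular. Thm. 4 then gives $\widetilde O(\sqrt T)$ expected regret in every dimension, uniformly in $\theta_*$, with a constant scale and no injected noise. This includes $A_*=0$. There every system with $A\ne0$ has a strictly larger optimal cost, so the probability of optimism is zero.

**Limitations.** The hard classes depend on $T$, so the lower bounds concern guarantees that hold uniformly over classes. They constrain the dependence on dimension and scale, and do not refute the conjectured $\sqrt T$ rate. The upper bound is in expectation and requires convexity, a constant scale and the contraction condition of Def. 1. It does not cover the general admissible set of Abeille & Lazaric (2018), which need not be convex. We have not addressed the computational cost of drawing from $\pi_t$.
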